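# Identification of threshold Ornstein–Uhlenbeck processes from discrete autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the autocovariances of a stationary threshold Ornstein–Uhlenbeck process, sampled with any fixed time step, determine the process up to a translation and a reflection. If the process is seen only through an unknown quantizer, they determine both the process and the quantizer, up to the obvious symmetries. The reason is that, outside one explicit family, any set of eigenvalues of positive density determines the process up to an affine change of state. As an application we estimate all parameters from noisy observations by first and second moments.

## 1. Introduction

Consider the stationary solution $X$ of
$$dX_t=\sum_{i=1}^m(\beta_i-\alpha_iX_t)I(\theta_{i-1}<X_t\le\theta_i)\,dt+\sigma\,dW_t, \tag{1.1}$$
where $W$ is a standard Brownian motion, $-\infty=\theta_0<\dots<\theta_m=\infty$, $\beta_i\in\mathbb R$ and $\alpha_i,\sigma>0$. This is the threshold Ornstein–Uhlenbeck (OU) process. Fix a time step $h>0$. We ask how much of the model can be read off from the autocovariances $\operatorname{Cov}(X_0,X_{kh})$ when none of $m,\alpha_i,\beta_i,\theta_i,\sigma$ is known.

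Inference for threshold diffusions was developed by Kutoyants (2012) and Su and Chan (2015) for continuous records, and by Mazzonetto and Pigato (2024) for high-frequency data. For fixed $h$, Hu and Xi (2022) estimated the drift of a two-regime model from truncated moments, with the threshold and $\sigma$ known. They noted that the invariant law cannot separate $\sigma$ from the drift, and left joint estimation open. They also derived a Wronskian equation for the eigenvalues of the generator, following Decamps et al. (2006). That equation is our starting point.

A general scalar diffusion is identified at fixed $h$ by its invariant density together with one nonconstant eigenfunction and its eigenvalue (Hansen et al., 1998; Gobet et al., 2004). An autocovariance sequence displays neither the density nor an eigenfunction. It displays eigenvalues, and perhaps only some of them.

Eigenvalues do not usually determine an operator on the line. McKean and Trubowitz (1982) found an infinite-dimensional family isospectral to the harmonic oscillator. The standard uniqueness theorems therefore add norming constants, symmetry, or knowledge of the coefficients on one side (Chelkak et al., 2004; Eckhardt and Teschl, 2013). Gesztesy and Simon (2000) can omit a fraction of the eigenvalues when the potential is known on more than half of an interval. Guillemin and Hezari (2012) distinguished a particular pair of compactly supported perturbations of the oscillator by their spectra. We know of no earlier uniqueness theorem in this setting that needs only an arbitrarily small proportion of one spectrum, with both tails unknown.

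Our results hold for the class $\mathcal D$ of stationary solutions of $dX_t=b(X_t)dt+\sigma dW_t$, where $\sigma>0$ is constant, $b$ is Borel and locally bounded, and
$$b(x)=-\alpha_\pm(x-c_\pm)\qquad\text{for }\pm x\ge R. \tag{1.2}$$
The slopes $\alpha_\pm>0$, the centres $c_\pm$ and the radius $R$ depend on the process and are unknown. This class contains (1.1) for every $m$. We call $X$ and $\tilde X$ *equivalent* if $\tilde X$ has the law of $\chi(X)$ for an affine bijection $\chi$. We call $X$ *centred* if $b(x)=-\alpha_\pm(x-c)$ for almost all $x$ with $\pm(x-c)>0$, for a single point $c$. Up to translation, this is Case I of Hu and Xi.

Section 3 contains the following results.

1. In Section 3.1 we show that the common eigenvalues of two inequivalent processes have density zero, unless both are centred and their four slopes are commensurable. Inequivalent processes never have the same spectrum.
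2. In Section 3.2 we deduce that the autocovariances of $X$ determine $X$ up to translation and reflection. Those of $g(X)$, for an unknown quantizer $g$, determine $X$ up to equivalence, and then $g$ up to sign and an additive constant.
3. In Section 3.3 we estimate all $3m$ parameters of (1.1) under additive noise of unknown law.

Section 2 prepares the tools, Section 4 gives examples concerning sharpness, and Section 5 concludes. Technical proofs are in the appendices.

## 2. Eigenvalues and the Wronskian

Rescaling the state preserves $\mathcal D$ and the eigenvalues, so we take $\sigma^2=2$ except in Section 3.3 and Appendix C. The invariant density is $\psi\propto\exp(\int b)$, and the generator $Lf=f''+bf'$ is self-adjoint in $L^2(\psi)$. The eigenvalue equation is
$$y''+by'+\lambda y=0. \tag{2.1}$$
The *density* of a set $E\subset(0,\infty)$ is $\lim_{t\to\infty}t^{-1}\#(E\cap(0,t])$. Upper and lower densities are defined similarly.

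Let $T_b(x_1,x_0)$ be the matrix sending $(y,y')(x_0)$ to $(y,y')(x_1)$ for solutions of (2.1), multiplied by $\exp(\frac12\int_{x_0}^{x_1}b)$ so that its determinant is one. Let $T_\pm$ be the same matrices for the drifts $-\alpha_\pm(x-c_\pm)$ on the whole line. Put
$$M=T_+(c_+,R)\,T_b(R,-R)\,T_-(-R,c_-)=\begin{pmatrix}p&q\\ r&s\end{pmatrix}.$$
This function of $\lambda$ is unchanged when $R$ is increased or $X$ is translated. For a centred process, $M=I$. With $J=\operatorname{diag}(1,-1)$, the reflection $X\mapsto-X$ replaces $M$ by $JM^{-1}J$. Thus it exchanges $\alpha_-$ with $\alpha_+$ and $p$ with $s$.

For $a>0$ define
$$C_a=\cos\frac{\pi\lambda}{2a},\qquad S_a=\sin\frac{\pi\lambda}{2a},\qquad \gamma_a=\sqrt{2a}\,\frac{\Gamma(1+\frac{\lambda}{2a})}{\Gamma(\frac12+\frac{\lambda}{2a})}.$$
We write $C_\pm,S_\pm,\gamma_\pm$ when $a=\alpha_\pm$.

**Proposition 2.1.** *The spectrum of $-L$ consists of simple eigenvalues $0=\lambda_0<\lambda_1<\cdots$. The set $\Lambda=\{\lambda_n:n\ge1\}$ has density*
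$$\delta=\frac1{2\alpha_-}+\frac1{2\alpha_+}.$$
*The Dirichlet and Neumann eigenvalues on any half-line $(x_0,\infty)$ each have density $1/(2\alpha_+)$. A number $\lambda\in\mathbb C\setminus(-\infty,0]$ belongs to $\Lambda$ if and only if it is a zero of*
$$F=p\,\gamma_+C_-S_++s\,\gamma_-S_-C_+-q\,\gamma_-\gamma_+S_-S_+-r\,C_-C_+. \tag{2.2}$$

*Proof.* The Dirichlet eigenvalues of the right OU operator on $(c_+,\infty)$ are the odd multiples of $\alpha_+$, and similarly on the left. Inserting or changing a boundary condition at a point is a finite-rank perturbation of the resolvent. A bounded interval contributes $O(\sqrt t)$ eigenvalues below $t$. This gives discreteness and the densities.

On the right tail, the solutions of (2.1) in $L^2(\psi)$ are the multiples of $e^{z^2/4}D_\nu(z)$. Here $z=\sqrt{\alpha_+}(x-c_+)$, $\nu=\lambda/\alpha_+$, and $D_\nu$ is the parabolic cylinder function. Hence the eigenvalues are simple, and eigenfunctions and their derivatives grow at most polynomially. We have
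$$D_\nu(0)=\frac{2^{\nu/2}\sqrt\pi}{\Gamma(\frac{1-\nu}2)},\qquad D_\nu'(0)=-\frac{2^{(\nu+1)/2}\sqrt\pi}{\Gamma(-\frac\nu2)}.$$
By the reflection formula for $\Gamma$, the OU continuation of this solution has Cauchy data proportional to $v_+=(C_+,\gamma_+S_+)^T$ at $c_+$. On the left we obtain $v_-=(C_-,-\gamma_-S_-)^T$ at $c_-$. So $\lambda$ is an eigenvalue exactly when $\det[Mv_-,v_+]=0$, and this determinant is (2.2). ∎

We use Krein's theorem that a string, meaning its length and mass distribution, is determined by its characteristic function (see Kotani and Watanabe, 1982). In our notation it gives the following.

**Lemma 2.2.** *Let $b$ be bounded on $[x_0,R]$, and let $y\ne0$ solve (2.1) with $y(x_0)=0$ or $y'(x_0)=0$. Given $R$, the function $\lambda\mapsto y(R)/y'(R)$ determines $x_0$, the boundary condition, and $b$ almost everywhere on $[x_0,R]$.*

*Proof.* Normalize $\psi(R)=1$ and put $\xi=\int_x^R\psi^{-1}$. Then (2.1) becomes the string equation $y_{\xi\xi}=-\lambda\psi^2y$. In the Dirichlet case the string ends at $\xi(x_0)$, and in the Neumann case it continues without mass to infinity. Its characteristic function is $y(R)/y'(R)$. Krein's theorem recovers the length and $\psi$ as a function of $\xi$, and $dx=-\psi\,d\xi$ recovers $x$. ∎

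Let $\mathcal E$ be the ring of entire functions bounded by $Ce^{C|\lambda|^{1/2}}$ for some $C$, and let $\mathbb K$ be its field of fractions. By Hadamard's factorization theorem, an element of $\mathbb K$ without zeros or poles is constant. The next lemma is proved in Appendix A.

**Lemma 2.3.**

(i) *The entries of $M$ belong to $\mathcal E$ and are real for real $\lambda$. They satisfy $ps-qr=1$, $r(0)=0$ and $p(0),s(0)>0$. With $\ell=c_+-c_-$, as $\lambda\to+\infty$,*
$$p,\ s=\cos(\ell\sqrt\lambda)+o(1),\qquad \sqrt\lambda\,q,\ -r/\sqrt\lambda=\sin(\ell\sqrt\lambda)+o(1). \tag{2.3}$$

(ii) *The triple $(\alpha_-,\alpha_+,M)$ determines $X$ up to translation.*

(iii) *If $q\equiv0$ or $r\equiv0$, then $X$ is centred.*

Our main idea is to treat (2.2) as a polynomial over $\mathbb K$. Let $a_1<\dots<a_n$ be the distinct slopes of the processes under consideration. Choose a basis $\tau_1,\dots,\tau_d$ of the additive group generated by the numbers $\pi/(2a_i)$, and put $w_j=e^{i\tau_j\lambda}$. Then $F$ belongs to the ring of meromorphic functions
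$$\mathcal A=\mathbb K[\gamma_{a_1},\dots,\gamma_{a_n},w_1^{\pm1},\dots,w_d^{\pm1}].$$

**Proposition 2.4.**

(i) *The functions $\gamma_{a_1},\dots,\gamma_{a_n},w_1,\dots,w_d$ are algebraically independent over $\mathbb K$. In particular, $\mathcal A$ is a unique factorization domain.*

(ii) *The common positive zeros of two coprime nonzero elements of $\mathcal A$ have density zero.*

(iii) *The positive zeros of a nonzero element of $\mathbb K(\gamma_{a_1},\dots,\gamma_{a_n})$ have density zero.*

The proof is in Appendix B.

**Remark 2.5.** Part (ii) is an analogue of the greatest common divisor estimates of Corvaja and Zannier (2005) and Levin and Wang (2020), and we borrow their dimension count. The moving-coefficient theorem of Levin and Wang does not apply directly, since $\gamma_a$ has too many poles to be small relative to the $w_j$. Our use of Hadamard's theorem on entries of $M$ parallels inverse resonance theory (Zworski, 2001).

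## 3. Identify the drift and $\sigma$

We consider three kinds of data in turn. Objects belonging to a second process carry a tilde.

### 3.1. Case I: Identify $X$ from part of its eigenvalues

If $X$ is centred, let
$$Z=\{\lambda>0:\ \lambda/\alpha_-\text{ and }\lambda/\alpha_+\text{ are integers of the same parity}\}.$$
This is the set of common positive zeros of $C_-S_+$ and $S_-C_+$, so $Z\subset\Lambda$. If $X$ is not centred, let $Z=\emptyset$. For an OU process, $Z=\Lambda$. In every other case,
$$Z\text{ has density at most }\delta/2. \tag{3.1}$$
Indeed, $Z$ is empty unless $1/\alpha_-=k\tau$ and $1/\alpha_+=l\tau$ with coprime integers $k\ne l$. Then $\delta=(k+l)\tau/2$. If $k+l$ is even, $Z$ has density $\tau$ and $k+l\ge4$. If $k+l$ is odd, $Z$ has density $\tau/2$ and $k+l\ge3$.

Call $X$ *symmetric* if $b(x_0+x)=-b(x_0-x)$ almost everywhere for some $x_0$. This forces $\alpha_-=\alpha_+$. When the slopes are equal we drop the subscripts $\pm$.

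**Lemma 3.1.** *Exactly one of the following holds.*

(a) *The slopes differ. Then $F=QF^*$, where $F^*$ is irreducible and has degree one in each of $\gamma_-,\gamma_+$, while $Q\in\mathbb C[w^{\pm1}]$ has all its positive zeros in $Z$.*

(b) *The slopes are equal and $X$ is not symmetric. Then $F$ is irreducible, of degree two in $\gamma$.*

(c) *$X$ is symmetric about $x_0$ and is not an OU process. Write $U=(u_{ij})=T_+(c_+,R)T_b(R,x_0)$. Then*
$$F=-2F_1F_2,\qquad F_j=u_{1j}S\gamma-u_{2j}C.$$
*The factors $F_1,F_2$ are irreducible, not associated, and of degree one in $\gamma$. The positive zeros of each have density $\delta/2$.*

(d) *$X$ is an OU process, and $F=2\gamma CS$.*

*Proof.* (a) Write $F=\sum_{i,j\in\{0,1\}}F_{ij}\gamma_-^i\gamma_+^j$, and let $Q$ be the greatest common divisor of the $F_{ij}$. If $X$ is not centred, then $p,q,r,s$ are nonzero by Lemma 2.3. The squares of the four trigonometric products in (2.2) sum to one, so $Q=1$. If $X$ is centred, then $Q=\gcd(C_-S_+,S_-C_+)$, which can be computed over $\mathbb C$.

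A nontrivial factorization of $F^*=F/Q$ would have one factor linear in $\gamma_-$ and the other linear in $\gamma_+$. This would give $F_{10}F_{01}=F_{00}F_{11}$. However,
$$F_{10}F_{01}-F_{00}F_{11}=(ps-qr)C_-C_+S_-S_+\ne0.$$

(b) Here $F=-rC^2+(p+s)CS\gamma-qS^2\gamma^2$. Since $q,r\ne0$, its coefficients have no common factor. If $F$ were reducible, its discriminant $C^2S^2((p-s)^2+4)$ would be a square. Then $(p-s)^2+4=\Delta^2$ for a meromorphic $\Delta$, which must belong to $\mathcal E$. From
$$(\Delta-p+s)(\Delta+p-s)=4$$
we see that both factors are constant. So $p-s$ is constant, and it vanishes by (2.3). Thus $X$ and $-X$ have the same matrix $M$. By Lemma 2.3(ii), $X$ is symmetric, a contradiction.

(c) Symmetry gives $M=UJU^{-1}J$ and $v_-=Jv_+$. Therefore
$$F=\det[JU^{-1}v_+,U^{-1}v_+]=-2F_1F_2.$$
Since $q=2u_{11}u_{12}$ and $r=2u_{21}u_{22}$ are nonzero, so are all the $u_{ij}$. Hence each $F_j$ is irreducible. They are not associated because $\det U=1$. Their zeros are respectively the Neumann and Dirichlet eigenvalues on $(x_0,\infty)$.

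(d) Put $M=I$ in (2.2). ∎

We call $F^*$ in (a), $F$ in (b), and $F_1,F_2$ in (c) the *principal factors* of $X$. Every point of $\Lambda\setminus Z$ is a zero of a principal factor.

**Theorem 3.2.** *Let $X,\tilde X\in\mathcal D$ be inequivalent. Then $\Lambda\cap\tilde\Lambda$ is the union of $Z\cap\tilde Z$ and a set of density zero.*

*In particular, $\Lambda\cap\tilde\Lambda$ has density zero unless both processes are centred and their four slopes are commensurable. Its density never exceeds $\frac12\max(\delta,\tilde\delta)$, so $\Lambda\ne\tilde\Lambda$.*

*Proof.* We first show that two processes with associated principal factors are equivalent. Among the variables $\gamma_a$, a principal factor of $X$ involves exactly $\gamma_-$ and $\gamma_+$. Hence $\{\alpha_-,\alpha_+\}=\{\tilde\alpha_-,\tilde\alpha_+\}$. Reflection leaves $\tilde F$ unchanged, so we may assume $\alpha_\pm=\tilde\alpha_\pm$. Comparing degrees shows that both processes fall under the same case of Lemma 3.1.

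In case (a), $\tilde F=\rho F$ with $\rho\in\mathbb K(w)$. Comparing coefficients in (2.2) gives $\tilde M=\rho M$. The determinants give $\rho^2=1$, and $p(0),\tilde p(0)>0$ give $\rho=1$. Lemma 2.3(ii) now applies.

In case (b), the same comparison gives
$$(\tilde q,\tilde r,\tilde p+\tilde s)=\rho\,(q,r,p+s),\qquad\rho\in\mathbb K.$$
The functions $q,r,p+s$ have no common zero in $\mathbb C$. At such a point $p^2=-1$, so the point would be a nonreal zero of $F$, contrary to Proposition 2.1. The same holds for the second process. Hence $\rho$ has no zeros or poles and is constant. By (2.3), $|\rho|=1$, and evaluation at zero gives $\rho=1$.

It follows that $\tilde p+\tilde s=p+s$ and $\tilde p\tilde s=1+qr=ps$. So $(\tilde p,\tilde s)$ equals $(p,s)$ or $(s,p)$. By Lemma 2.3(ii), $\tilde X$ is a translate of $X$ or of $-X$.

In case (c), a column of $U$ is proportional to a column of $\tilde U$. Translate so that $c_+=\tilde c_+$, take a common large $R$, and multiply by $T_+(R,c_+)$. Then a column of $T_b(R,x_0)$ is proportional to a column of $T_{\tilde b}(R,\tilde x_0)$. Lemma 2.2 gives $x_0=\tilde x_0$ and $b=\tilde b$ on $(x_0,\infty)$. By symmetry, $b=\tilde b$ on $\mathbb R$.

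Now let $X$ and $\tilde X$ be inequivalent. An irreducible factor of $\tilde F$ that is not principal either involves no $\gamma_a$ or is associated to some $\gamma_a$. No principal factor of $X$ is of either kind. Thus every principal factor of $X$ is coprime to $\tilde F$. By Proposition 2.4(ii), $(\Lambda\setminus Z)\cap\tilde\Lambda$ has density zero. Exchanging the two processes proves the first assertion.

The bound $\frac12\max(\delta,\tilde\delta)$ follows from (3.1) unless both are OU processes. In that case $\Lambda\cap\tilde\Lambda=\alpha\mathbb N\cap\tilde\alpha\mathbb N$ with $\alpha\ne\tilde\alpha$. This set is empty or a proper subprogression of the denser spectrum, so the bound holds again. ∎

### 3.2. Case II: Identify $X$ from the autocovariances of $g(X)$ for unknown $g$

Let $\mathcal G$ be the class of real, locally bounded Borel functions that agree with a polynomial near $-\infty$ and with a polynomial near $+\infty$. It contains the identity and all quantizers with finitely many interval cells. It also contains the functions $x^nI(x\le\theta)$ and $x^nI(x>\theta)$, $n=0,1,\dots$, used by Hu and Xi.

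Let $\varphi_n$ be the real orthonormal eigenfunctions, and put $g_n=\langle g,\varphi_n\rangle$ in $L^2(\psi)$. Then
$$A_g(k):=\operatorname{Cov}(g(X_0),g(X_{kh}))=\sum_{n\ge1}g_n^2e^{-\lambda_nkh}.$$
Call $V(g)=\{\lambda_n\in\Lambda:g_n\ne0\}$ the set of *visible* eigenvalues. Letting $k\to\infty$ and removing leading terms one at a time, we see that any tail of the sequence $A_g$ determines $V(g)$ and the corresponding weights $g_n^2$.

**Lemma 3.3.** *Let $g\in\mathcal G$, and suppose that $V(g)$ is infinite. Then $V(g)$ has lower density at least $\delta/2$. If $X$ is not symmetric, $V(g)$ contains $\Lambda\setminus Z$ up to a set of density zero.*

*Proof.* Take $R$ so large that $g$ is polynomial on both tails. Let $y$ be an eigenfunction with eigenvalue $\lambda$, and let $(y_0,y_1)$ be the Cauchy data at $c_-$ of the OU continuation of its left tail. On $[-R,R]$, both $y$ and $y'$ are linear in $(y_0,y_1)$, with coefficients in $\mathcal E$ uniformly in $x$.

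On $[R,\infty)$, write $g$ as a finite sum of polynomials $P_j$ satisfying $LP_j=-j\alpha_+P_j$. Green's formula gives
$$(\lambda-j\alpha_+)\int_R^\infty P_jy\psi=\psi(R)\,(P_jy'-P_j'y)(R).$$
The left tail is treated in the same way. Hence there are a polynomial $\Pi\ne0$ and functions $u,v\in\mathcal E$ such that, for every eigenfunction,
$$\Pi(\lambda)\langle g,y\rangle=u(\lambda)y_0+v(\lambda)y_1. \tag{3.2}$$
Put $G=uC_--vS_-\gamma_-$. Every point of $\Lambda\setminus V(g)$ is a zero of $G$. Moreover $G\ne0$, since otherwise $V(g)$ would consist of roots of $\Pi$.

In cases (a) and (b) of Lemma 3.1, the degrees show that the principal factor cannot divide $G$. Proposition 2.4(ii) and (3.1) then give both assertions. In case (c), at least one of $F_1,F_2$ does not divide $G$, so its positive zeros are visible up to a set of density zero. In case (d), $G=\pm u$ at even multiples of $\alpha$ and $G=\pm v\gamma$ at odd multiples. One of $u,v$ is nonzero, and Proposition 2.4(iii) applies. ∎

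The weights $g_n^2$ allow us to remove the exceptional family of Theorem 3.2.

**Theorem 3.4.** *Fix $h>0$. Let $X,\tilde X\in\mathcal D$ and $g,\tilde g\in\mathcal G$ satisfy*
$$\operatorname{Cov}(g(X_0),g(X_{kh}))=\operatorname{Cov}(\tilde g(\tilde X_0),\tilde g(\tilde X_{kh}))\quad\text{for all large }k. \tag{3.3}$$
*If this sequence is not a finite sum of geometric sequences, then $X$ and $\tilde X$ are equivalent.*

*Proof.* The two visible sets coincide and are infinite, and their weights agree. Suppose that the processes are inequivalent. By Lemma 3.3 and Theorem 3.2, both are centred and $V(g)\cap Z\cap\tilde Z$ has positive lower density.

For $\lambda\in Z$, put $\epsilon=1$ if the integers $\lambda/\alpha_\pm$ are even, and $\epsilon=-1$ if they are odd. Normalize the eigenfunction by $(y,y')(c)=(1,0)$ or $(0,1)$ respectively. On each side of $c$ it is a multiple of $\mathrm{He}_n(\sqrt{\alpha_\pm}(x-c))$, with $n=\lambda/\alpha_\pm$. The Hermite polynomials satisfy
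$$\int_0^\infty\mathrm{He}_n^2e^{-z^2/2}dz=\sqrt{\pi/2}\;n!,\qquad|\mathrm{He}_{2j}(0)|=(2j-1)!!,\qquad|\mathrm{He}_{2j+1}'(0)|=(2j+1)!!.$$
These formulas give
$$\|y\|^2=\frac\pi2\psi(c)B_\epsilon(\lambda),\qquad B_\epsilon=\frac{\gamma_-^\epsilon}{\alpha_-}+\frac{\gamma_+^\epsilon}{\alpha_+}.$$
By (3.2), the weight at $\lambda$ is therefore $f_\epsilon(\lambda)/B_\epsilon(\lambda)$ for some $f_\epsilon\in\mathbb K$, with finitely many exceptions.

Choose a subset of $V(g)\cap Z\cap\tilde Z$ of positive upper density on which $\epsilon$ and $\tilde\epsilon$ are constant. The weights there are nonzero and equal. So $f_\epsilon,\tilde f_{\tilde\epsilon}\ne0$, and Proposition 2.4(iii) gives the identity
$$f_\epsilon\tilde B_{\tilde\epsilon}=\tilde f_{\tilde\epsilon}B_\epsilon.$$
By Proposition 2.4(i), the same variables $\gamma_a$ occur on both sides. The two centred processes thus have the same unordered pair of slopes. They are equivalent, a contradiction. ∎

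**Corollary 3.5.** *Fix $h>0$ and let $X,\tilde X\in\mathcal D$, with arbitrary $\sigma,\tilde\sigma$.*

(i) *If $\operatorname{Cov}(X_0,X_{kh})=\operatorname{Cov}(\tilde X_0,\tilde X_{kh})$ for all large $k$, then $\tilde X$ has the law of $\pm X+\mathrm{const}$.*

(ii) *Suppose that $g,\tilde g\in\mathcal G$ satisfy (3.3), and that $g$ is constant on some interval but not almost everywhere constant. Then $X$ and $\tilde X$ are equivalent.*

(iii) *Suppose in addition that $g$ and $\tilde g$ are constant near each of $\pm\infty$. Then there is an affine bijection $\chi$ such that $\tilde X$ has the law of $\chi(X)$ and $\tilde g\circ\chi=\pm g+\mathrm{const}$ almost everywhere.*

*Proof.* If $V(g)$ is finite, $g$ is almost everywhere a finite combination of eigenfunctions. Nonzero solutions of (2.1) with distinct $\lambda$ are linearly independent on every interval. So if $g$ is also constant on an interval, it is constant almost everywhere. Together with Theorem 3.4, this proves (ii).

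For (i), suppose that $g(x)=x$ has a finite visible set. On the right tail, $x-c_+$ solves the eigenvalue equation with $\lambda=\alpha_+$. Linear independence gives $V(g)=\{\alpha_+\}$. Hence $b=Lx=-\alpha_+(x-\mathbb EX_0)$, and both processes are OU processes with the same slope. If the visible set is infinite, Theorem 3.4 applies. In either case $\tilde X$ has the law of $\kappa X+\mathrm{const}$, and the covariances force $\kappa^2=1$.

For (iii), part (ii) lets us assume $\tilde X=X$. Then $g_n^2=\tilde g_n^2$ for $n\ge1$, so $V(g+\tilde g)$ and $V(g-\tilde g)$ are disjoint. If $X$ is not symmetric, Lemma 3.3 and (3.1) show that one of these sets is finite. The corresponding function $g\pm\tilde g$ is then constant.

If $X$ is symmetric about $x_0$, the even and the odd eigenfunctions each account for density $\delta/2$. Two disjoint subsets of either class cannot both have lower density $\delta/2$. Applying Lemma 3.3 to even and odd parts gives
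$$\tilde g_{\rm even}=\pm g_{\rm even}+\mathrm{const},\qquad\tilde g_{\rm odd}=\pm g_{\rm odd}.$$
If the signs differ, take $\chi$ to be the reflection about $x_0$. ∎

**Remark 3.6.** For example, the autocovariances of the binary sequence $I(X_{kh}>c)$, with $c$ unknown, determine the law of $(X-c)/\sigma$ up to sign. For (1.1), this includes the number of distinct regimes.

### 3.3. Case III: Estimate $\alpha_i$, $\beta_i$, $\theta_i$ and $\sigma$ from noisy observations

Fix $m$, and let $\vartheta\in\mathbb R^{3m}$ collect the parameters of (1.1). Let $\mathcal U$ be the open set of admissible parameters for which adjacent pairs $(\alpha_i,\beta_i)$ differ. Write $\vartheta^*$ for the parameter of $2\mathbb EX_0-X$. First and second moments cannot distinguish $\vartheta$ from $\vartheta^*$. We therefore take a compact set $\Theta\subset\mathcal U$ containing no pair $\vartheta\ne\vartheta^*$. It suffices, for instance, that $\alpha_1<\alpha_m$ on $\Theta$.

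We observe $Y_j=X_{jh}+\varepsilon_j$ for $j=1,\dots,N$. The errors are i.i.d., independent of $X$, and have mean zero and finite variance. Put
$$\xi_j=Y_j\,(1,Y_{j+1},\dots,Y_{j+K})^T,\qquad\mu_K(\vartheta)=\mathbb E_\vartheta\xi_j.$$
The coordinates of $\mu_K$ are $\mathbb EX_0$ and $\mathbb E[X_0X_{kh}]$ for $1\le k\le K$, so they do not depend on the error law. Let $\hat\vartheta_N$ be a measurable minimizer over $\Theta$ of
$$\Big|\mu_K(\vartheta)-\frac1{N-K}\sum_{j=1}^{N-K}\xi_j\Big|^2.$$

**Theorem 3.7.** *There is $K_0=K_0(\Theta,h)$ such that the following hold for every $K\ge K_0$.*

(i) *For every $\vartheta\in\Theta$, $\hat\vartheta_N\to\vartheta$ almost surely.*

(ii) *For Lebesgue almost every $\vartheta$ in the interior of $\Theta$, the Jacobian $D=\nabla\mu_K(\vartheta)$ has rank $3m$, and*
$$\sqrt N(\hat\vartheta_N-\vartheta)\Rightarrow\mathbf N\big(0,\,(D^TD)^{-1}D^T\Omega D(D^TD)^{-1}\big),\qquad\Omega=\sum_{j\in\mathbb Z}\operatorname{Cov}(\xi_0,\xi_j).$$

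*Proof.* By Appendix C, each point of $\mathcal U$ has a complex neighbourhood, independent of $K$, on which $\mu_K$ is holomorphic. Near each point of $\Theta^2$, the equations $\mu_K(\vartheta)=\mu_K(\vartheta')$ thus define a decreasing sequence of complex analytic sets. Such a sequence is eventually constant on compact subsets (Grauert and Remmert, 1984, Chapter 5). By Corollary 3.5(i), its intersection meets $\Theta^2$ only in the diagonal. Compactness gives $K_0$ such that $\mu_K$ is injective on $\Theta$ for $K\ge K_0$. Its inverse is continuous, so the ergodic theorem proves (i).

The analytic function $\det(D^TD)$ cannot vanish identically on a component of the interior of $\Theta$. Otherwise the constant rank theorem, at a point of maximal rank, would contradict injectivity. Its zero set is therefore null.

The Markov chain $(X_{jh},\varepsilon_j)$ has maximal correlation coefficients $e^{-\lambda_1nh}$. Hence $(\xi_j)$ is stationary, square integrable and exponentially $\rho$-mixing. Such sequences satisfy the central limit theorem (Ibragimov, 1975). Expanding the first-order condition for $\hat\vartheta_N$ about $\vartheta$ gives (ii). ∎

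## 4. Examples

**Example 4.1.** The OU processes with slopes $\alpha$ and $2\alpha$ attain the bound $\frac12\max(\delta,\tilde\delta)$ in Theorem 3.2. It is also attained by the OU process with slope $\alpha$ and the centred process with slopes $(\alpha,\alpha/3)$, whose spectrum contains $\alpha\mathbb N$.

**Example 4.2.** Theorem 3.2 fails if (1.2) is allowed an error with Gaussian decay. We use a diffusion version of the classical isospectral deformation (see McKean and Trubowitz, 1982). For $X\in\mathcal D$ and $t>0$, put
$$H(x)=1+t\int_{-\infty}^x\psi,\qquad b_t=b-\frac{2t\psi}H.$$
The invariant density for $b_t$ is $\psi_t=(1+t)\psi/H^2$. If $y$ solves (2.1) with $\lambda>0$, then $y_t=Hy+t\psi y'/\lambda$ satisfies $y_t'=Hy'$ and $(\psi_ty_t')'=-\lambda\psi_ty_t$. The inverse map is $y=y_t/H-t\psi y_t'/(\lambda H^2)$. Both maps preserve square integrability, because $\psi y'$ and $\psi_ty_t'$ are bounded for square integrable solutions. So all the drifts $b_t$ give the same spectrum.

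**Example 4.3.** Some condition on $g$ is necessary. For every $X\in\mathcal D$, the function $g=\varphi_1$ gives $A_g(k)=e^{-\lambda_1kh}$, which is also the autocovariance of an OU process. Finite sums must be excluded in Theorem 3.4 even within $\mathcal G$, since eigenfunctions with eigenvalues in $Z$ are piecewise polynomial.

**Example 4.4.** Constant volatility matters. If the drift is $-\alpha x$ and the volatility takes a different positive value in each regime, the autocorrelation is $e^{-\alpha kh}$ wherever the thresholds lie. See Bibby et al. (2005) for the general construction.

## 5. Conclusion

Second moments at any fixed time step determine a threshold OU process up to translation and reflection. The same holds for every locally bounded drift that is affine and mean-reverting in both tails. The proof rests on the fact that the Wronskian has very few irreducible factors, and that each principal factor determines the process.

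The estimation result is less precise than the identification results. We have no explicit bound on $K_0$, asymptotic normality is proved only outside a null set, and we make no claim of efficiency. Recovering exponents from a sum of exponentials is ill-conditioned, so quantitative stability is a natural next question.

## Appendix A. Proof of Lemma 2.3

(i) Picard iteration and Gronwall's inequality show that the transfer matrices have entries in $\mathcal E$. The values at $\lambda=0$ follow because constants then solve (2.1).

For $\lambda=k^2$, write $(y,y'/k)=\varrho(\cos\phi,-\sin\phi)$. Then
$$\phi'=k-\tfrac b2\sin2\phi,\qquad(\log\varrho)'=-\tfrac b2+\tfrac b2\cos2\phi.$$
Since $\phi'=k+O(1)$, the integral of $e^{2i\phi}$ over a bounded interval is $O(1/k)$. Approximating $b$ in $L^1$ by step functions gives $\int be^{2i\phi}\to0$. Thus, in the coordinates $(y,y'/k)$, the matrix $T_b(x_1,x_0)$ advances $\phi$ by $k(x_1-x_0)$ and preserves $\varrho$, up to $o(1)$. The three signed lengths in $M$ add up to $\ell$, which proves (2.3).

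(ii) By (2.3), $M$ determines $\ell$. Two processes with the same triple can therefore be translated to have the same $c_\pm$. They then have the same matrix $T_b(R,-R)$ for large $R$. Apply Lemma 2.2 to its first column.

(iii) If $qr\equiv0$, then $ps=1$, so $p$ and $s$ are constant. By (2.3), $\ell=0$ and $p=s=1$. Write $c=c_\pm$ and take $R>|c|$. Then
$$T_b(R,-R)-T_+(R,c)T_-(c,-R)=T_+(R,c)\begin{pmatrix}0&q\\ r&0\end{pmatrix}T_-(c,-R). \tag{A.1}$$
For $\lambda=-\kappa^2$, the system $y'=v$, $v'=\kappa^2y-bv$ has nonnegative off-diagonal coefficients. If $|b|\le B$ on an interval, solutions with nonnegative initial data lie between those for the constant drifts $B$ and $-B$. Solving these two systems shows that, for $x_0<x_1$,
$$T_b(x_1,x_0)_{ij}\asymp\kappa^{i-j}e^{\kappa(x_1-x_0)}\qquad(\kappa\to\infty).$$
The same holds for $T_\pm$. The $(1,1)$ entry of (A.1) now gives $q=O(1/\kappa)$ if $r\equiv0$, and $r=O(\kappa)$ if $q\equiv0$.

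Together with (2.3), this shows that the entire functions $q$ and $r/\lambda$ tend to zero in both real directions. They have order at most $1/2$, so the Phragmén–Lindelöf principle makes them bounded in the upper and lower half-planes. Hence they vanish and $M=I$. By (ii), $X$ is centred. ∎

## Appendix B. Proof of Proposition 2.4

Let $\mathcal R$ be the ring of holomorphic functions on the sector $|\arg\lambda|<3\pi/4$ that are bounded there by $Ce^{C|\lambda|^{1/2}}$ for some $C$. It contains $\mathcal E$ and, by Stirling's formula, every $\gamma_a^{\pm1}$.

**Lemma B.1.** *Let $H=\sum_{j=0}^lf_je^{i\omega_j\lambda}$, where $f_j\in\mathcal R$, $f_0\ne0$, and $\omega_0<\dots<\omega_l$ are real. Then $H\not\equiv0$, and its positive zeros have upper density at most $10(\omega_l-\omega_0)$.*

*Proof.* We may assume $\omega_0=0$. For large $A\ge1$, the function
$$u(\zeta)=A^{-1}e^{-A\zeta^{3/4}}f_0(\zeta^{3/2})$$
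is bounded by one on $\operatorname{Re}\zeta>0$. Fix $\zeta_0$ with $u(\zeta_0)\ne0$. In the right half-disc of large radius $\varrho$, the boundary arc $1/30\le\arg\zeta\le1/15$ has harmonic measure at least $c/\varrho$ at $\zeta_0$. By the two-constants theorem, $\log|u|\ge-C\varrho$ somewhere on this arc.

Consequently, for every large $t$ there is a point $z_t$ with
$$|z_t|=t,\qquad\tfrac1{20}\le\arg z_t\le\tfrac1{10},\qquad\log|f_0(z_t)|\ge-Ct^{2/3}.$$
The other terms of $H(z_t)$ are $O(e^{-ct})$. So $\log|H(z_t)|\ge-C't^{2/3}$, and in particular $H\not\equiv0$.

The disc $|\lambda-z_t|\le t/2$ lies in the sector, and on it $\log|H|\le\omega_lt/2+O(\sqrt t)$. The interval $[t,1.1t]$ lies within distance $t/5$ of $z_t$. Since $\log(5/2)>1/2$, Jensen's formula bounds the number of zeros in this interval by $\omega_lt+O(t^{2/3})$. Summing over $t=T/1.1^j$, $j\ge1$, gives at most $10\omega_lT+o(T)$ zeros in $[1,T]$. ∎

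All functions to which we apply the lemma are meromorphic on $\mathbb C$, so they have finitely many zeros in $(0,1]$. Part (iii) of the proposition follows from the case $l=0$.

*Proof of* (i). By Lemma B.1, distinct exponentials are linearly independent over $\mathcal R$. Hence the $w_j$ are algebraically independent over $\mathbb K'=\mathbb K(\gamma_{a_1},\dots,\gamma_{a_n})$. We prove the independence of the $\gamma_{a_i}$ by induction on $n$.

Suppose that $P(\lambda;\gamma_{a_1},\dots,\gamma_{a_n})\equiv0$, where $P\in\mathcal E[t_1,\dots,t_n]$ is nonzero. We may assume that $t_1$ does not divide $P$. The reflection formula gives
$$\gamma_a(-\lambda)\gamma_a(\lambda)=\lambda\cot\frac{\pi\lambda}{2a}.$$
Therefore the function
$$\Phi(\lambda,\mu)=\prod_{i=1}^n\Big(\sin\frac{\pi\mu}{2a_i}\Big)^{\deg P}\;P\Big(-\lambda;\Big(\frac{\lambda}{\gamma_{a_i}(\lambda)}\cot\frac{\pi\mu}{2a_i}\Big)_{i\le n}\Big)$$
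vanishes for $\mu=\lambda$. It is a finite sum $\sum f_j(\lambda)e^{i\omega_j\mu}$ with $f_j\in\mathcal R$ and distinct real $\omega_j$. By Lemma B.1, every $f_j$ is zero, so $\Phi$ vanishes for all $\mu$.

Take $\mu=a_1$. All the sines are positive. The first cotangent is zero, and the others are positive numbers $\kappa_i$. Thus
$$P\big(-\lambda;0,\kappa_2\lambda/\gamma_{a_2},\dots,\kappa_n\lambda/\gamma_{a_n}\big)\equiv0.$$
For $n=1$ this says that $t_1$ divides $P$. For $n>1$ it is a nontrivial relation among $\gamma_{a_2},\dots,\gamma_{a_n}$. Both are impossible.

*Proof of* (ii). Let $G_1,G_2$ be nonzero and coprime in $\mathcal A$. They remain coprime in the localization $\mathbb K'[w^{\pm1}]$. After multiplication by monomials, they are coprime polynomials in $\mathbb K'[w]$, of degrees $e_1,e_2$.

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, with dimension $\nu(D)=\binom{D+d}d$. For large $D$, coprimality gives
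$$G_1\mathcal P_{D-e_1}\cap G_2\mathcal P_{D-e_2}=G_1G_2\mathcal P_{D-e_1-e_2}.$$
So $G_1\mathcal P_{D-e_1}+G_2\mathcal P_{D-e_2}$ has codimension
$$\nu(D)-\nu(D-e_1)-\nu(D-e_2)+\nu(D-e_1-e_2)$$
in $\mathcal P_D$. This is $O(D^{d-2})$, and it is zero if $d=1$.

The $\nu(D)$ monomials in $\mathcal P_D$ are exponentials whose frequencies lie in an interval of length $O(D)$. Given $\eta>0$, some interval of length $\eta$ contains at least $c_\eta D^{d-1}$ of these frequencies, with $c_\eta>0$. For large $D$, this number exceeds the codimension. Hence some nonzero $H=P_1G_1+P_2G_2$ has all its frequencies in an interval of length $\eta$.

After clearing denominators, the coefficients of $H,P_1,P_2$ lie in $\mathcal E[\gamma_{a_1},\dots,\gamma_{a_n}]\subset\mathcal R$. Every common positive zero of $G_1,G_2$ is then a zero of $H$. By Lemma B.1, these zeros have upper density at most $10\eta$. Let $\eta\to0$. ∎

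## Appendix C. Analyticity of the covariances

Fix $\vartheta_0\in\mathcal U$. For nearby $\vartheta$, let $\chi_\vartheta$ be the continuous map that sends the thresholds of $\vartheta_0$ to those of $\vartheta$, is affine between them, and has slope one outside them. If $m=1$, let it be the identity. Put $j_\vartheta=\chi_\vartheta'$ and $v_\vartheta=\sigma^{-2}b_\vartheta\circ\chi_\vartheta$.

The substitution $u=(f\sqrt{\psi_\vartheta})\circ\chi_\vartheta$ turns the inner product of $L^2(\psi_\vartheta)$ and the Dirichlet form into
$$\mathfrak n_\vartheta(u_1,u_2)=\int u_1u_2\,j_\vartheta,\qquad\mathfrak a_\vartheta(u_1,u_2)=\frac{\sigma^2}2\int\Big(\frac{u_1'}{j_\vartheta}-v_\vartheta u_1\Big)\Big(\frac{u_2'}{j_\vartheta}-v_\vartheta u_2\Big)j_\vartheta.$$
The form domain is $\mathcal H=\{u:u',\,(1+|x|)u\in L^2(\mathbb R)\}$, and the form norm is equivalent to its natural norm. To see this, write $b/\sigma^2$ as a Lipschitz function $v$ plus a bounded function, and use
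$$\int(u'-vu)^2=\int\big(u'^2+(v^2+v')u^2\big),$$
where $|v(x)|\asymp|x|$ at infinity. On each fixed regime, $j_\vartheta$ is constant and $v_\vartheta$ is affine. So both forms extend holomorphically in $\vartheta$, as bounded bilinear forms on $L^2$ and $\mathcal H$ respectively.

On the contour $\mathcal C=\{-1+te^{\pm i\pi/4}:t\ge0\}$ we have
$$|(\mathfrak a_{\vartheta_0}-z\mathfrak n_{\vartheta_0})(u,\bar u)|\ge c\big(\|u\|_{\mathcal H}^2+|z|\,\|u\|_{L^2}^2\big).$$
This inequality persists with $c/2$ for $\vartheta$ in a complex neighbourhood of $\vartheta_0$, uniformly in $z\in\mathcal C$. By the Lax–Milgram lemma, $(\mathfrak a_\vartheta-z\mathfrak n_\vartheta)^{-1}:\mathcal H^*\to\mathcal H$ exists there, is uniformly bounded, and is holomorphic in $\vartheta$.

On each regime, $f_\vartheta=j_\vartheta\,\chi_\vartheta\,(\sqrt{\psi_\vartheta}\circ\chi_\vartheta)$ is an affine function times the exponential of a quadratic. Its coefficients are holomorphic and it has Gaussian decay. After shrinking the neighbourhood, $f_\vartheta$ is therefore holomorphic with values in $L^2$, and $\mathbb E_\vartheta X_0$ is holomorphic for the same reason.

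For real $\vartheta$ and $t>0$, with $\mathcal C$ oriented upwards, the spectral theorem gives
$$\mathbb E_\vartheta[X_0X_t]=\frac1{2\pi i}\int_{\mathcal C}e^{-tz}\Big(\int f_\vartheta\,(\mathfrak a_\vartheta-z\mathfrak n_\vartheta)^{-1}f_\vartheta\Big)dz.$$
The right side is holomorphic on a neighbourhood that does not depend on $t$. ∎
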